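# THE EXACT BANDWIDTH OF EQUALLY SPACED SAMPLES ON SPIRALS WITH IRRATIONAL TWIST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Place samples at equal arc length $s$ along $M$ interleaving Archimedean spirals of pitch $c$. When the twist $\theta=2\pi c/(M^2s)$ is irrational, we determine, apart from a borderline case, the planar convex spectra for which these samples form a Fourier frame, and those for which they form a set of interpolation. The criterion is a sum of lengths of parallel chords. It shows that the spiral constructions of Benedetto and Wu can be thinned to a density arbitrarily close to Landau's lower bound. For discs and $s>2c/(\sqrt3M)$, the critical radius drops at every rational twist, and it is continuous in $s$ exactly where the twist is irrational. The proofs combine weak limits with a Casorati determinant.

## 1. INTRODUCTION

We shall determine how sparsely a spiral can be sampled. Benedetto and Wu [1], [2], motivated by MRI, used a covering theorem of Beurling to construct Fourier frames on interleaving Archimedean spirals. Suppose that neighboring turns are at distance $h$ and that consecutive samples are at curve distance $s$. Their construction recovers signals with spectrum in a disc of radius $r$ when $(h+s)r<1/2$. The density $1/(hs)$ is then more than five times the area of the disc, which is Landau's lower bound [8].

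Jaming, Negreira, and Romero [6] proved that the restriction on the pitch is sharp. A single spiral of pitch $h$ contains a Fourier frame for a symmetric convex spectrum $E$ if $h\operatorname{diam}E<1$, and contains none if $h\operatorname{diam}E>1$. Their discrete sets are sufficiently dense subsets of the curve. Bownik and van Velthoven [4] showed that every Fourier frame has a subframe whose lower density is close to Landau's bound. That subframe is obtained from a selector form of Weaver's conjecture, and it depends on the spectrum. The universal sampling sets of Olevskii and Ulanovskii [12] and of Matei and Meyer [10] do not lie on a prescribed curve. None of these results gives the bandwidth of equally spaced samples on a spiral.

The answer depends on arithmetic. Far from the origin the samples lie almost on parallel rows, and the shift of the $n$th row is quadratic in $n$. The second difference of the shifts, in units of $s$, is the twist $\theta$. Suppose that $\theta$ is irrational, and cut a convex spectrum by parallel lines $1/s$ apart. We prove that the samples form a frame if the total length of the chords is always less than $1/h$, and that this constant is sharp.

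For example, take one spiral of pitch $1$. The critical radii of the disc are as follows.

| spacing $s$ | $3$ | $\pi$ | $4$ |
|---|---|---|---|
| radius from [1, Example 11] | $0.125$ | $0.120\ldots$ | $0.1$ |
| exact critical radius | $\sqrt{13}/12=0.300\ldots$ | $1/(2\pi)=0.159\ldots$ | $(\sqrt7-1)/6=0.274\ldots$ |

In the last column the density exceeds Landau's bound by less than $6\%$. Every lattice needs an excess of more than $10\%$.

Section 2 collects the background. The main theorems are stated in Section 3. Section 4 contains the one-dimensional results on which they rest, and Section 5 completes the proofs. Section 6 treats discs and gives explicit frames near Landau's bound. Section 7 deals with rational twist.

## 2. FRAMES AND INTERPOLATION

We write $e(t)=e^{2\pi it}$ and $\hat\phi(x)=\int\phi(\lambda)e(-x\cdot\lambda)\,d\lambda$. The *spectrum* of $\phi$ is the support of $\hat\phi$. For compact $E$, the spaces $PW_E$ and $\mathcal B_E$ consist of the square integrable, respectively bounded, continuous functions with spectrum in $E$. Lebesgue measure is denoted by $|E|$. A *convex body* is a compact convex set with non-empty interior $E^\circ$. An *$\varepsilon$-window* is a Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in $\bar B(0,\varepsilon)$.

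**Definition 1** *Let $\Lambda$ be uniformly discrete. It is a* Fourier frame *for $PW_E$ if there is $A>0$ such that*
$$A\|\phi\|_2^2\le\sum_{\lambda\in\Lambda}|\phi(\lambda)|^2\qquad(\phi\in PW_E).\tag{1}$$
*It is a* set of interpolation *for $PW_E$ if there is $A>0$ such that*
$$A\sum|a_\lambda|^2\le\int_E\Big|\sum a_\lambda e(-x\cdot\lambda)\Big|^2dx\qquad(a\in\ell^1(\Lambda)).\tag{2}$$

The corresponding upper bounds are automatic, by the Plancherel–Pólya inequality.

**Remark 2** We use four classical facts.

(a) A bounded sequence in $\mathcal B_E$ has a subsequence which converges locally uniformly to an element of $\mathcal B_E$.

(b) For non-zero bounded functions with compact spectra, the convex hull of the spectrum of a product is the sum of the convex hulls of the spectra of the factors. This is the Titchmarsh–Lions theorem [5, Theorem 4.3.3].

(c) Let $I$ be a compact interval. If a non-zero $f\in\mathcal B_I$ vanishes to order at least $P$ at each integer, then $|I|\ge P$. Indeed, after a modulation, $|f(z)|\le Ce^{\pi|I||\operatorname{Im}z|}$, and Jensen's formula on $|z|\le\rho$ gives $2P\rho\le2|I|\rho+O(\log\rho)$.

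(d) Translates of a uniformly discrete set $\Lambda$ *converge weakly* to $\Gamma$ if their counting measures converge vaguely to that of $\Gamma$. If $E$ is a convex body, then each of (1) and (2) passes from $\Lambda$ to $\Gamma$. To see this, test on Schwartz functions and on finite sequences.

## 3. THE CHORD THEOREM

The constructions in [1] rest on the following result, which goes back to Beurling [3].

**Theorem 3** ([1, Theorem 9]) *Let $E\subseteq\mathbf R^d$ be a convex body with $E=-E$, and let $E^*$ be its polar. A uniformly discrete set $\Lambda$ with $\Lambda+E^*=\mathbf R^d$ is a Fourier frame for $PW_{rE}$ whenever $0<r<1/4$.*

This condition measures only the largest hole in $\Lambda$. We shall use the relative position of the samples on different turns. It costs little to allow a periodic pattern of samples along the curve. We identify $\mathbf R^2$ with $\mathbf C$.

**Definition 4** *A* pattern of order $P$ *is a set $T=\{t_1,\dots,t_P\}+\mathbf Z\subseteq\mathbf R$ such that the matrix $(e(k_at_j))_{a,j=1}^P$ is invertible for all distinct integers $k_1,\dots,k_P$. Given $c,s>0$ and $M\in\mathbf N$, let*
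$$\ell(\gamma)=c\int_0^\gamma\sqrt{1+4\pi^2t^2}\,dt$$
*be arc length on the spiral $c\gamma e(\gamma)$, and set*
$$\Lambda=\{c\gamma\,e(\gamma-k/M):\ \gamma\ge0,\ \ell(\gamma)\in sT,\ k=0,\dots,M-1\}.$$
*We put*
$$h=\frac cM,\qquad D=\frac P{hs},\qquad\theta=\frac{2\pi c}{M^2s},$$
*and call $\theta$ the* twist. *If $\theta$ is rational, $q$ is its denominator in lowest terms. Otherwise $q=\infty$ and $1/q=0$.*

By Lemma 13 below, $\Lambda$ is uniformly discrete and has uniform density $D$.

**Example 5** (a) $T=\mathbf Z$ is a pattern of order $1$. It gives samples at equal curve distance $s$.

(b) If $\tau$ is irrational, then $t_j=j\tau$ defines a pattern of any order $P$, by Vandermonde's determinant.

**Definition 6** *For a bounded convex set $C\subseteq\mathbf R^2$, a unit vector $v$, and $\xi\in\mathbf R$, let*
$$L(C;v,\xi)=\sum_{k\in\mathbf Z}\operatorname{length}\big(C\cap\{x:\ s\,x\cdot v=\xi+k\}\big).$$
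*The supremum and the infimum over $(v,\xi)$ are denoted by $L^+(C)$ and $L^-(C)$.*

**Theorem 7** *Let $\Lambda$ be as in Definition 4, let $E\subseteq\mathbf R^2$ be a convex body, and let $K=\lfloor s\operatorname{diam}E\rfloor+1$.*

*(a) $\Lambda$ is a Fourier frame for $PW_E$ if*
$$h\operatorname{diam}E<1\qquad\text{and}\qquad hL^+(E)+\frac{K^3-K}{6q}<P.$$
*For irrational $\theta$ the second condition is simply $hL^+(E)<P$.*

*(b) If $\Lambda$ is a Fourier frame for $PW_E$, then $h\operatorname{diam}E\le1$ and $hL^+(E^\circ)\le P$.*

**Theorem 8** *Let $T=\mathbf Z$, and let $E\subseteq\mathbf R^2$ be a convex body.*

*(a) If $\theta$ is irrational and $hL^-(E^\circ)>1$, then $\Lambda$ is a set of interpolation for $PW_E$.*

*(b) If $\Lambda$ is a set of interpolation for $PW_E$, then $hL^-(E)\ge1$.*

**Remark 9** No symmetry of $E$ is assumed. For $P=1$ the conditions on the diameter follow from those on $L^+$.

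If $0\in E^\circ$ and $r<r'$, then every non-empty chord of $rE$ lengthens by at least a fixed amount in $r'E^\circ$. Hence, for irrational $\theta$, each theorem decides all dilates of $E$ except at most one.

## 4. CHIRPS AND BANDLIMITED SEQUENCES

In this section $p$ is any real quadratic polynomial with $p''=-\theta$. Let $S\subseteq\mathbf Z$ be finite, and let $I_k$, $k\in S$, be compact intervals. For a family $f=(f_k)_{k\in S}$ of functions on $\mathbf R$, define
$$Rf(n,j)=\sum_{k\in S}e\big(k(p(n)+t_j)\big)f_k(n),\qquad n\in\mathbf Z,\quad1\le j\le P.$$
The $f_k$ will be the parts of a signal which are aliased by sampling along the rows. The next lemma, which is the main step, says that the chirps $e(kp(n))$ keep them apart. Its proof uses a Casorati determinant, the difference analogue of a Wronskian.

**Lemma 10** *Suppose that $S$ lies in a set of $K$ consecutive integers, that each $|I_k|<1$, and that*
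$$\sum|I_k|+\frac{K^3-K}{6q}<P.$$

*(a) $R$ is injective on $\bigoplus\mathcal B_{I_k}$.*

*(b) $R:\bigoplus PW_{I_k}\to\ell^2$ is bounded below.*

*Proof.* (a) Suppose that $Rf=0$ and $f\ne0$. Let $k_1<\dots<k_N$ be the indices for which $f_k\neq0$. Since $T$ is a pattern, for each $n$ the vectors
$$v_j(n)=\big(e(k_b(p(n)+t_j))\big)_{b=1}^N,\qquad1\le j\le P,$$
span a space of dimension $\min(N,P)$. If $N\le P$, every $f_{k_b}$ therefore vanishes on $\mathbf Z$, contrary to Remark 2(c). So $N>P$.

Choose an integer $Q$ and a number $\varepsilon>0$ such that
$$-Q\theta\equiv\varepsilon\pmod1,\qquad\sum|I_k|+\varepsilon\,\frac{K^3-K}6<P.\tag{3}$$
For rational $\theta$ we can take $\varepsilon=1/q$. For irrational $\theta$ we can take $\varepsilon$ arbitrarily small. With $c_a=p(aQ)-p(0)$, we have
$$p(n+aQ)\equiv p(n)+a\varepsilon n+c_a\pmod1\qquad(a,n\in\mathbf Z).$$
Define a matrix of entire functions by
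$$W_{ab}(y)=e\big(k_b(a\varepsilon y+c_a)\big)f_{k_b}(y+aQ),\qquad1\le a,b\le N,$$
and let $\Delta=\det W$. The $a$th entry of $W(n)v_j(n)$ is $Rf(n+aQ,j)=0$. Thus the kernel of $W(n)$ has dimension at least $P$, and $\Delta$ vanishes to order at least $P$ at every integer.

Expanding over permutations $\sigma$, we obtain
$$\Delta(y)=\sum_\sigma C_\sigma\,e(\varepsilon m_\sigma y)\prod_{b=1}^Nf_{k_b}(y+\sigma(b)Q),\qquad m_\sigma=\sum_b\sigma(b)k_b,\quad|C_\sigma|=1.$$
Translation does not change the spectrum of a function. By Remark 2(b), the spectra of all the products have the same convex hull $J$, and $|J|\le\sum|I_k|$. By the rearrangement inequality, $m_\sigma$ attains its maximum only at the identity. The point $\max J+\varepsilon m_{\rm id}$ therefore belongs to the spectrum of exactly one term. Hence $\Delta\ne0$.

Finally,
$$\max_\sigma m_\sigma-\min_\sigma m_\sigma=\sum_{a<b}(k_b-k_a)\le\frac{K^3-K}6.$$
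By (3), the bounded function $\Delta$ has spectrum in an interval of length less than $P$. This contradicts Remark 2(c).

(b) Enlarge each $I_k$ by $\delta$ at both ends, with $\delta>0$ so small that the hypotheses persist. We claim that, for bounded $f_k$ with spectra in the enlarged intervals,
$$\max_k\|f_k\|_\infty\le C\|Rf\|_\infty.\tag{4}$$
Otherwise there are families $f^\nu$ of norm $1$ with $\|Rf^\nu\|_\infty\to0$. Translate them by integers $n_\nu$ so that some component has modulus at least $1/2$ at a point of $[0,1]$. This replaces $p$ by $p(\cdot+n_\nu)$. Along a subsequence, the functions converge locally uniformly and the two lower coefficients of these polynomials converge modulo $1$. The limit contradicts (a).

Now let $f_k\in PW_{I_k}$, and let $\psi$ be a $\delta$-window. Applying (4) to $f\psi(\cdot-w)$ gives
$$|f_k(w)|^2\le C^2\sum_{n,j}|Rf(n,j)|^2|\psi(n-w)|^2.$$
Integration in $w$ completes the proof. ∎

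The next lemma is a vector-valued form of Landau's theorem [8]. We include a proof in the manner of Nitzan and Olevskii [11].

**Lemma 11** *Let $v_k:\mathbf Z\to\mathbf C^P$ be bounded, and define $V:\bigoplus PW_{I_k}\to\ell^2(\mathbf Z;\mathbf C^P)$ by $Vf(n)=\sum_kf_k(n)v_k(n)$. If $V$ is bounded below, then $\sum|I_k|\le P$. If $V^*$ is bounded below, then $\sum|I_k|\ge P$.*

*Proof.* In both cases $V$ is bounded and has closed range. Let $U$ be its Moore–Penrose inverse. Then $UV$ and $VU$ are orthogonal projections. In the first case $UV$ is the identity, and in the second case $VU$ is.

Let $\kappa_{y,k}$ represent the functional $f\mapsto f_k(y)$, so that $\|\kappa_{y,k}\|^2=|I_k|$. Let $\delta_{n,j}$ be the standard basis of $\ell^2(\mathbf Z;\mathbf C^P)$, and put
$$a(y,n)=\sum_{k,j}\langle V\kappa_{y,k},\delta_{n,j}\rangle\,\langle U\delta_{n,j},\kappa_{y,k}\rangle.$$
Then
$$\sum_na(y,n)=\sum_k\langle UV\kappa_{y,k},\kappa_{y,k}\rangle,\qquad\int a(y,n)\,dy=\sum_j\langle VU\delta_{n,j},\delta_{n,j}\rangle.$$
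The first factor in each term of $a(y,n)$ is $O((1+|y-n|)^{-1})$. The second has uniformly bounded $\ell^2$ norm in $n$ and uniformly bounded $L^2$ norm in $y$. By the Cauchy–Schwarz inequality,
$$\int_{|y|\le N}\sum_{|n|>N}|a(y,n)|\,dy+\sum_{|n|\le N}\int_{|y|>N}|a(y,n)|\,dy=O(\sqrt N).$$
In the first case this gives $2N\sum|I_k|\le(2N+1)P+O(\sqrt N)$. In the second it gives $(2N+1)P\le2N\sum|I_k|+O(\sqrt N)$. Let $N\to\infty$. ∎

Together, the two lemmas yield a dual uniqueness statement.

**Lemma 12** *Let $\theta$ be irrational and $\sum|I_k|>1$. If $b\in\ell^1(\mathbf Z)$ satisfies*
$$\sum_nb_n\,e(-kp(n)-xn)=0\tag{5}$$
*for all $k\in S$ and $x\in I_k$, then $b=0$.*

*Proof.* Suppose that $b_{n_0}\ne0$. Remove a piece of length $2\delta$ from both ends of each $I_k$, discarding intervals which are too short. For small $\delta\in(0,1)$, the remaining intervals $J_k$ have total length greater than $1$. The set
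$$\mathcal Q=\{Q\in\mathbf Z:\ \operatorname{dist}(kQ\theta,\mathbf Z)\le\delta\text{ for all }k\in S\}$$
is relatively dense. Since $p(n+Q)-p(n)=-Q\theta n+\text{const}$, each translate $(b_{n-Q})_n$ with $Q\in\mathcal Q$ satisfies (5) for $x\in J_k+[-\delta,\delta]$.

Choose a relatively dense subset $\mathcal Q'\subseteq\mathcal Q$ so widely separated that the bounded sequence $\tilde b_n=\sum_{Q\in\mathcal Q'}b_{n-Q}$ has modulus at least $|b_{n_0}|/2$ on $n_0+\mathcal Q'$. By Theorem 3 with $d=1$, there is $\eta\in(0,\delta)$ such that $g\mapsto(\tilde b_ng(n))_n$ is bounded below on $PW_{[-\eta,\eta]}$.

Next choose intervals $J_k'\subseteq J_k$ of total length $1-\eta$. By Lemma 10(b) with $T=\mathbf Z$, the operator $R$ is bounded below on $\bigoplus PW_{J_k'}$.

The ranges of these two operators are orthogonal. Indeed, for Schwartz functions $g\in PW_{[-\eta,\eta]}$ and $f_k\in PW_{J_k'}$, the spectrum of $\bar gf_k$ lies in $J_k+[-\delta,\delta]$. Hence
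$$\sum_nb_{n-Q}\,g(n)\,\overline{e(kp(n))f_k(n)}=0\qquad(Q\in\mathcal Q').$$
We may sum over $Q$, by absolute convergence, and then pass to general $g$ and $f_k$ by density.

It follows that $(f,g)\mapsto Rf+\tilde bg$ is bounded below. Its intervals have total length $(1-\eta)+2\eta>1$, which contradicts Lemma 11. ∎

## 5. PROOFS OF THEOREMS 7 AND 8

We use Beurling's method of weak limits [3]. It was applied to spirals in [6], where the curve is compared with parallel lines. Here we also need the positions of the samples on those lines. The geometry of the closely related sets $\{\sqrt n\,e(\alpha\sqrt n)\}$ was studied by Marklof [9]. The passage from supremum norms to $L^2$ norms by means of windows is standard; see [13].

For a polynomial $p$ and a unit vector $u\in\mathbf C$, put
$$\Gamma_p=\{(p(n)+t,\,n):\ t\in T,\ n\in\mathbf Z\},\qquad\Phi_u(y_1,y_2)=u\,(hy_2+isy_1).$$

**Lemma 13** *$\Lambda$ is uniformly discrete and has uniform density $D$. If $|w_\nu|\to\infty$, then a subsequence of $\Lambda-w_\nu$ converges weakly to a translate of some $\Phi_u\Gamma_p$ with $p''=-\theta$. Every $u$ occurs for some $p$, and every value of $p'(0)$ modulo $1$ occurs for some $u$.*

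*Proof.* The union of the spirals is
$$\mathcal A=\{c\gamma e(\alpha):\ \gamma\ge0,\ \gamma-\alpha\in M^{-1}\mathbf Z\},$$
and $\Lambda=\{\lambda\in\mathcal A:\ell(|\lambda|/c)\in sT\}$. Each ray from the origin meets $\mathcal A$ at steps of length $h$. After a bounded change of $w_\nu$, we may thus assume that $w_\nu=c\gamma_\nu e(\alpha_\nu)\in\mathcal A$.

The points of $\mathcal A$ within a fixed distance of $w_\nu$ have the form
$$\lambda=c(\gamma_\nu+n/M+\delta)\,e(\alpha_\nu+\delta),\qquad\delta=\frac{sy}{2\pi c\gamma_\nu},$$
with $n\in\mathbf Z$ and $y\in\mathbf R$ bounded. Since $\ell'(\gamma)=2\pi c\gamma+O(1/\gamma)$, we have
$$\lambda-w_\nu=\Phi_{e(\alpha_\nu)}(y,n)+O(1/\gamma_\nu),\qquad s^{-1}\ell(|\lambda|/c)=y-p_\nu(n)+O(1/\gamma_\nu),$$
where
$$p_\nu(n)=-\tfrac12\theta n^2-M\theta\gamma_\nu n-\ell(\gamma_\nu)/s.$$
For fixed $n$, arc length is continuous and strictly increasing in $y$. So, on bounded sets, the points of $\Lambda-w_\nu$ correspond one to one to those of $\Phi_{e(\alpha_\nu)}\Gamma_{p_\nu}$, with error $O(1/\gamma_\nu)$. Since $\Lambda$ is locally finite, uniform discreteness and the value of the density follow.

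For convergence, pass to a subsequence along which $e(\alpha_\nu)$ converges and the two lower coefficients of $p_\nu$ converge modulo $1$. We are free to prescribe either $\alpha_\nu$ or $M\theta\gamma_\nu$ modulo $1$, which gives the last assertion. ∎

We call the sets obtained in this way *limit sets*. The substitution $\lambda=\Phi_u(y)$ replaces a spectrum $E$ by
$$E_u=\{(s\,x\cdot iu,\ h\,x\cdot u):\ x\in E\}.$$
The vertical sections of $E_u$ over the points $\xi+k$, $k\in\mathbf Z$, have total length $hL(E;iu,\xi)$. Each has length at most $h\operatorname{diam}E$, and the non-empty ones lie among $K$ consecutive values of $k$.

Chord length is upper semicontinuous, jointly in the line and in $\varepsilon\geq 0$, for the compact sets $E+\bar B(0,\varepsilon)$. It is lower semicontinuous for the interiors of the sets $\{x:\bar B(x,\varepsilon)\subseteq E\}$. The parameters $(v,\xi\bmod1)$ range over a compact set. Hence the hypotheses of Theorem 7(a) survive a small enlargement of $E$, and those of Theorem 8(a) survive a small shrinking.

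*Proof of Theorem 7(a).* Put $E^j=E+\bar B(0,j\varepsilon)$, with $\varepsilon>0$ so small that $E^3$ satisfies the hypotheses with the same $K$.

*Step 1. No non-zero element of $\mathcal B_{E^2}$ vanishes on a limit set.* Otherwise, multiplying by an $\varepsilon$-window and changing variables, we obtain a Schwartz function $F\ne0$ which has spectrum in $(E^3)_u$ and vanishes on $\Gamma_p$. Fix $\xi$ and let
$$f_k(y)=\int F(z,y)\,e(-(\xi+k)z)\,dz.$$
The spectrum of $f_k$ lies in the section of $(E^3)_u$ over $\xi+k$. Poisson's formula gives
$$\sum_ke(kz)f_k(n)=\sum_mF(z+m,n)\,e(-\xi(z+m)).$$
Taking $z=p(n)+t_j$, we find that $Rf=0$. By Lemma 10(a), all $f_k$ vanish. Since $\xi$ is arbitrary, $F=0$, a contradiction.

*Step 2. There is $C$ such that $\|\phi\|_\infty\le C\sup_\Lambda|\phi|$ for all $\phi\in\mathcal B_{E^1}$.* Consider any sequence $\phi_\nu\in\mathcal B_{E^2}$ with $\|\phi_\nu\|_\infty=1$ and $\sup_\Lambda|\phi_\nu|\to0$. Choose $w_\nu$ with $|\phi_\nu(w_\nu)|\ge1/2$. If $(w_\nu)$ were unbounded, a limit of the functions $\phi_\nu(\cdot+w_\nu)$ would contradict Step 1. So every such sequence has a subsequence which converges locally uniformly to a *non-zero* function vanishing on $\Lambda$.

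It follows that $\mathcal N=\{\phi\in\mathcal B_{E^2}:\phi|_\Lambda=0\}$ is finite-dimensional. Otherwise we could choose $\phi_\nu\in\mathcal N$ of norm $1$ vanishing at the first $\nu$ points of a dense sequence, and every limit would be zero.

If the asserted inequality failed, we would obtain a non-zero $\phi\in\mathcal B_{E^1}$ vanishing on $\Lambda$. The functions $e(x\cdot\lambda)\phi(\lambda)$, $|x|\le\varepsilon$, would then be infinitely many linearly independent elements of $\mathcal N$. This is impossible.

*Step 3.* Let $\phi\in PW_E$, and let $\psi$ be an $\varepsilon$-window. Step 2, applied to $\phi\,\psi(\cdot-w)$, gives
$$|\phi(w)|^2\le C^2\sum_{\lambda\in\Lambda}|\phi(\lambda)|^2|\psi(\lambda-w)|^2.$$
Integration in $w$ proves (1). ∎

*Proof of Theorem 7(b).* Fix $u$ and $\xi$. By Lemma 13 and Remark 2(d), some $\Gamma_p$ is a Fourier frame for $PW_{E_u}$. Choose compact intervals $I_k$ inside the non-empty sections of $(E_u)^\circ$ over $\xi+k$. Take $\delta\in(0,1/2)$ so small that all the rectangles $[\xi+k-\delta,\xi+k+\delta]\times I_k$ lie in $E_u$.

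Let $g$ be a Schwartz function with spectrum in $[-\delta,\delta]$ and $\|g\|_2=1$. Then $\sum_m|g(z+m)|^2=1$ for all real $z$. For $f_k\in PW_{I_k}$, the function
$$F(y_1,y_2)=g(y_1)\sum_ke((\xi+k)y_1)f_k(y_2)$$
belongs to $PW_{E_u}$, and
$$\|F\|_2^2=\sum\|f_k\|_2^2,\qquad\sum_{\Gamma_p}|F|^2=\|Rf\|_2^2.$$
Thus $R$ is bounded below, and Lemma 11 gives $\sum|I_k|\le P$.

If only one $f_k$ is non-zero, then $\|Rf\|_2^2=P\sum_n|f_k(n)|^2$. The scalar case of Lemma 11 therefore gives $|I_k|\le1$. Taking suprema over the intervals, $u$, and $\xi$ proves both assertions. ∎

*Proof of Theorem 8(a).* Now put $E^j=\{x:\bar B(x,j\varepsilon)\subseteq E\}$, with $\varepsilon>0$ so small that $hL^-((E^4)^\circ)>1$. For a bounded sequence $a$ on a uniformly discrete set, write $\mu_a=\sum a_\lambda\delta_\lambda$.

*Step 1. If $a$ is a bounded sequence on a limit set and $\hat\mu_a=0$ on $(E^3)^\circ$, then $a=0$.* Otherwise, multiply by an $\varepsilon$-window centered at a point where $a\neq0$, and change variables. We obtain a non-zero summable sequence $a_{m,n}$ on the points $(m+p(n),n)$ whose Fourier transform vanishes on $(E^4)_u$. At $(\xi+k,x)$ this transform equals the left side of (5), with
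$$b_n=\sum_ma_{m,n}\,e(-\xi(m+p(n))).$$
By Lemma 12, $b=0$ for every $\xi$. Hence all $a_{m,n}$ vanish, a contradiction.

*Step 2.* Fix a Schwartz function $g$ with spectrum in $E^1$ and $\hat g=1$ on $E^2$. We claim that
$$\|a\|_\infty\le C\|\mu_a*g\|_\infty\qquad(a\in\ell^\infty(\Lambda)).\tag{6}$$
Consider any sequence $a^\nu$ with $\|a^\nu\|_\infty=1$ such that $\|\mu_{a^\nu}*\chi\|_\infty\to0$ whenever $\hat\chi\in C_c^\infty((E^3)^\circ)$. Choose $\lambda_\nu$ with $|a^\nu_{\lambda_\nu}|\ge1/2$. If $(\lambda_\nu)$ were unbounded, a limit of the measures translated by $-\lambda_\nu$ would contradict Step 1. So a subsequence of $a^\nu$ converges pointwise to a non-zero sequence.

As before, the space $\mathcal N$ of all $a\in\ell^\infty(\Lambda)$ with $\hat\mu_a=0$ on $(E^3)^\circ$ is finite-dimensional. Otherwise we could take $a^\nu\in\mathcal N$ vanishing at the first $\nu$ points of $\Lambda$.

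Now $g*\chi=\chi$ whenever $\chi$ has spectrum in $E^2$. If (6) failed, we would therefore obtain $a\ne0$ with $\hat\mu_a=0$ on $(E^2)^\circ$. All the sequences $(a_\lambda e(x\cdot\lambda))$, $|x|\le\varepsilon$, would lie in $\mathcal N$. Distinct exponentials are linearly independent on a disc, so $a$ would have finite support. But a non-zero exponential polynomial cannot vanish on an open set. This proves (6).

*Step 3.* Let $a\in\ell^1(\Lambda)$, and define $G\in PW_E$ by $\hat G=1_E\hat\mu_a$. Let $\psi$ be an $\varepsilon$-window and $\psi_\lambda=\psi(\cdot-\lambda)$. The Fourier transforms of $\psi_\lambda\mu_a$ and $\psi_\lambda G$ agree on $E^1$. By (6),
$$|a_\lambda|\le C\|(\psi_\lambda G)*g\|_\infty\le C\|g\|_2\|\psi_\lambda G\|_2.$$
Square and sum over $\lambda$. Since $\sum_\lambda|\psi_\lambda|^2$ is bounded, (2) follows. ∎

*Proof of Theorem 8(b).* Fix $u$ and $\xi$. Some $\Gamma_p$ is a set of interpolation for $PW_{E_u}$. Let $I_k$ be compact intervals whose interiors contain the non-empty sections of $E_u$ over $\xi+k$. For small $\delta\in(0,1/2)$, the part of $E_u$ over $\xi+\mathbf Z+[-\delta,\delta]$ is covered by the rectangles $[\xi+k-\delta,\xi+k+\delta]\times I_k$.

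Take $g$ as in the proof of Theorem 7(b). For a finite sequence $b$, put
$$a_{m,n}=b_n\,e(\xi(m+p(n)))\,g(m+p(n)).$$
Then $\|a\|_2=\|b\|_2$, and Poisson's formula gives
$$\hat\mu_a(x_1,x_2)=\sum_k\hat g(x_1-\xi-k)\sum_nb_n\,e(-kp(n)-x_2n).$$
Consequently $\int_{E_u}|\hat\mu_a|^2\le\|R^*b\|^2$. Thus $R^*$ is bounded below, and $\sum|I_k|\ge1$ by Lemma 11. Let the intervals shrink to the sections, and take the infimum over $u$ and $\xi$. ∎

## 6. EXAMPLES OF SAMPLING ON SPIRALS

For $T=\mathbf Z$, let $r_*$ be the supremum of the radii $r$ for which $\Lambda$ is a Fourier frame for $PW_{\bar B(0,r)}$. Example 14 computes $r_*$ for irrational twist. Examples 15 and 16 compare our densities with Landau's bound, according to which a Fourier frame for $PW_E$ has lower density at least $|E|$.

**Example 14** For the disc of radius $r$, the chord sum is
$$G_\xi(r)=2\sum_{k\in\mathbf Z}\sqrt{\big(r^2-(k+\xi)^2/s^2\big)_+}.$$
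Consider a fixed number of consecutive lines. As long as they all meet the disc, the sum of their chords is a concave function of their offset, and it is symmetric about the centered position. Therefore
$$L^+(\bar B(0,r))=\max\big(G_0(r),G_{1/2}(r)\big).$$
Let $r_0$ be the unique solution of
$$h\max\big(G_0(r_0),G_{1/2}(r_0)\big)=1.$$
By Theorem 7, *$r_*\le r_0$ for every twist, and $r_*=r_0$ for irrational twist.* In particular,
$$r_0=\begin{cases}\dfrac1{2h},&s\le\dfrac{2h}{\sqrt3},\\[3mm]\sqrt{\dfrac1{4s^2}+\dfrac1{16h^2}},&\dfrac{2h}{\sqrt3}\le s\le2\sqrt3\,h.\end{cases}$$
Thus, for irrational twist, any spacing $s\le2h/\sqrt3$ gives the same critical radius as arbitrarily fine spacing.

**Example 15** Let $c=M=1$. For $s=3$ we obtain $r_*=\sqrt{13}/12$. For $s=4$ and $r=(\sqrt7-1)/6$,
$$G_0(r)=2r+4\sqrt{r^2-1/16}=1,\qquad G_{1/2}(r)=4\sqrt{r^2-1/64}<1.$$
Hence $r_*=(\sqrt7-1)/6$ and $D/(\pi r_*^2)=1.057\ldots$.

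For comparison, a lattice which is a Fourier frame for a disc has density at least $2\sqrt3/\pi=1.102\ldots$ times the area [14]. By Kershner's bound $2\pi/\sqrt{27}$ for coverings by discs [7], any set to which Theorem 3 applies has density at least $32/(\pi\sqrt{27})=1.960\ldots$ times the area.

**Example 16** The length of a chord of a convex set, as a function of its offset, has intervals as superlevel sets. The number of integers in an interval differs from its length by at most $1$. Integrating over the levels gives
$$s|E|-\operatorname{diam}E\le L^-(E^\circ)\le L^+(E)\le s|E|+\operatorname{diam}E.$$
Let $\theta$ be irrational and let $E$ be a convex body.

(a) Equally spaced samples form a Fourier frame for $PW_E$ if $|E|<(1-h\operatorname{diam}E)D$. They form a set of interpolation if $|E|>(1+h\operatorname{diam}E)D$. Both thresholds tend to Landau's as the number of interleaves increases, with $c$ and $E$ fixed.

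(b) The spirals may also be kept fixed. Use the pattern of Example 5(b) and put $s=P/(hD)$. The twist is irrational for all $D$ outside a countable set. The single explicit set $\Lambda$ is then a Fourier frame for *every* convex body $E$ satisfying
$$h\operatorname{diam}E<1,\qquad|E|\le(1-1/P)D.$$

## 7. RATIONAL TWIST

The irrationality in Example 14 cannot be omitted.

**Theorem 17** *Let $T=\mathbf Z$ and $s>2h/\sqrt3$. If $\theta$ is rational and $K=\lfloor2sr_0\rfloor+1$, then*
$$r_0-\frac{K^3-K}{12hq}\le r_*<r_0.$$
*For fixed $c$ and $M$, the function $s\mapsto r_*$ on $(2h/\sqrt3,\infty)$ is continuous exactly at the points where $\theta$ is irrational.*

*Proof.* When the radius increases from $r$ to $r_0$, each non-empty chord lengthens by at least $2(r_0-r)$. Hence $hL^+(\bar B(0,r))\le1-2h(r_0-r)$, and Theorem 7(a) gives the lower bound.

For the upper bound, let $\Omega_r$ be the open ellipse $(B(0,r))_u$, which does not depend on $u$. For $\omega\in\mathbf R$, consider the lattice
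$$Z_\omega=\{(k,(j+k\omega)/q):\ j,k\in\mathbf Z\}.$$
We first show that
$$r_*<r\quad\text{if a translate of some }Z_\omega\text{ has }q+1\text{ points in }\Omega_r.\tag{7}$$
By Lemma 13, there is a limit set for which $p(q)-p(0)\equiv-\omega\pmod1$. Then $p(n+q)-p(n)\equiv-\omega$ for all $n$. So $\Gamma_p$ is a union of $q$ cosets of the lattice generated by $(1,0)$ and $(-\omega,q)$, whose dual is $Z_\omega$. A combination of the $q+1$ exponentials with the given frequencies vanishes on $\Gamma_p$ as soon as it satisfies $q$ linear conditions, and there is a non-zero solution. Multiplying it by a narrow window, we obtain a non-zero Schwartz function which vanishes on $\Gamma_p$ and has spectrum in $\Omega_{r'}$ for some $r'<r$. Remark 2(d) now gives (7).

Suppose that no translate of any $Z_\omega$ has $q+1$ points in $\Omega_{r_0}$. Choose $\xi_0$ with $hG_{\xi_0}(r_0)=1$, and let $S=\{k:|\xi_0+k|<sr_0\}$. The functions
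$$x_k(\xi)=2qh\sqrt{r_0^2-(\xi+k)^2/s^2},\qquad k\in S,$$
are smooth near $\xi_0$. Their sum is at most $q$, with equality at $\xi_0$.

Choose $\eta$ and $\omega$ independently and uniformly in $[0,1]$. Let $N_k$ count the points of $(\xi,\eta/q)+Z_\omega$ in $\Omega_{r_0}$ with first coordinate $\xi+k$. Since $N_k$ is a function of $\eta+k\omega$ modulo $1$, these variables are pairwise independent. Almost surely $N_k$ is $\lfloor x_k\rfloor$ or $\lfloor x_k\rfloor+1$, and its mean is $x_k$. Its variance is therefore at least $\frac12\operatorname{dist}(x_k,\mathbf Z)$.

By assumption, $N=\sum_{k\in S}N_k$ lies in $[0,q]$. Hence
$$\frac12\sum_{k\in S}\operatorname{dist}(x_k(\xi),\mathbf Z)\le\operatorname{Var}N\le\mathbf E(q-N)^2\le q\Big(q-\sum_{k\in S}x_k(\xi)\Big)=O\big((\xi-\xi_0)^2\big).$$
This forces $x_k'(\xi_0)=0$, that is, $\xi_0+k=0$, for every $k\in S$. There is thus only one chord, it is a diameter, and $r_0=1/(2h)$. But $s>2h/\sqrt3$ implies $hG_{1/2}(1/(2h))>1$, a contradiction. By (7), $r_*<r_0$.

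Finally, $r_0$ is continuous in $s$, and $r_*=r_0$ on the dense set where $\theta$ is irrational. So $r_*$ is discontinuous at each rational twist. If rational twists converge to an irrational one, then $q\to\infty$ while $K$ stays bounded. The lower bound gives continuity there. ∎

**Example 18** Let $T=\mathbf Z$ and let $\theta$ be an integer. Then
$$r_*=\min\Big(\frac1{2h},\frac1{2s}\Big).$$
Indeed, smaller radii are covered by Theorem 7(a) with $K=1$. Larger radii are excluded by Theorem 7(b) or by (7) with $\omega=0$; the proof of (7) did not use the restriction on $s$. For $c=M=1$ and $s=\pi$ we have $\theta=2$ and $r_*=1/(2\pi)$. Thus the sparser samples with $s=4$ recover a disc of almost three times the area.

**Remark 19** We have not decided what happens at the critical dilation itself, and for general rational twist Theorem 17 gives only bounds for $r_*$. The constants in (1) and (2) are obtained by compactness, so the proofs give no numerical frame bounds.
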